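\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}

\title{Partial Model Averaging in Federated Learning:\\ One Short Proof for IID and Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial model averaging is a variant of local Stochastic Gradient Descent (SGD) in which the workers average one block of parameters per iteration. Lee, Sahu, He, and Avestimehr bounded its convergence rate on smooth non-convex problems, with one argument for IID data and another for non-IID data. We derive both theorems from one inequality with a short, elementary proof. We split the gradient errors caused by model discrepancy into their mean and their variance across the workers. Only the mean affects the averaged model, only the variance creates further discrepancy, and the variance cancels from the estimate. The IID bound is recovered exactly, and every constant of the non-IID bound is reduced, over the full original ranges of learning rates.
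\end{abstract}

\section{Introduction}

In local SGD, or FedAvg \citep{mcmahan}, several workers train their own copies of a model and average them every $\tau$ iterations. \citet{lee} proposed to spread this communication over time: the model is cut into $\tau$ blocks, which are averaged in turn. Their two main theorems bound the mean squared gradient norm at the averaged model, for IID and for non-IID data.

The difficulty in these theorems is a feedback loop. Workers whose models differ compute different gradients, and different gradients move the models further apart. Lee et al.\ handle the loop in two ways. For IID data they absorb it into a negative term of the descent inequality, as in \citet{cooperative}. For non-IID data they solve an implicit inequality for the model discrepancy, as in \citet{fednova}. The first argument needs identical objectives and the second needs a smaller learning rate, so neither replaces the other.

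We handle the loop once. Let $e^i$ be worker $i$'s gradient at its own model minus its gradient at the averaged model. Smoothness bounds the mean square of the $e^i$ in terms of the discrepancy, and that mean square is the squared mean plus the variance. The discrepancy is in turn bounded by the same variance, plus noise and heterogeneity terms. Cancelling the variance leaves a bound on the mean, which is all that the descent step needs.

\textbf{Contributions} --
\begin{enumerate}
\item We prove both theorems of \citet{lee} by one self-contained argument. Beyond the usual descent step, it uses only convexity, orthogonality of the gradient noise, and the mean--variance identity.
\item The same argument gives smaller non-IID constants. It applies to any number of iterations and to any fixed schedule that averages each block at least once in $\tau$ iterations.
\end{enumerate}

\section{Background}

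\textbf{Federated Objective} -- Worker $i\in\{1,\dots,m\}$ has a differentiable objective $F_i:\mathbb{R}^d\to\mathbb{R}$ and a weight $p_i\ge0$, with $\sum_i p_i=1$. The goal is to minimize $F=\sum_i p_iF_i$, which is bounded below by $F_{\inf}$. The IID setting is the case $F_i=F$ and $p_i=1/m$.

\textbf{Model Discrepancy} -- For a family $z=(z^1,\dots,z^m)$ with one vector per worker, write $\bar z=\sum_i p_iz^i$. Worker $i$ holds the model $x_k^i$ at iteration $k$. The averaged model is $u_k=\bar x_k$, and the differences $x_k^i-u_k$ are the model discrepancy.

\section{Partial Model Averaging Framework}

The coordinates are divided into $\tau$ blocks, and a subscript $j$ selects block $j$.

\textbf{Algorithm 1} \citep{lee} -- All workers start from $x_1^i=u_1$. At iteration $k$, worker $i$ draws a stochastic gradient $g_k^i$ at $x_k^i$ and, with learning rate $\eta>0$, sets
\begin{equation}\label{eq:update}
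x_{j,k+1}^i=
\begin{cases}
u_{j,k}-\eta\,\bar g_{j,k} & \text{if } k\equiv j \pmod\tau \quad\text{(block $j$ is averaged)},\\
x_{j,k}^i-\eta\, g_{j,k}^i & \text{otherwise.}
\end{cases}
\end{equation}
Their pseudocode has $p_i=1/m$. We keep general weights because their non-IID theorem does.

\section{Convergence Analysis}

\subsection{Preliminaries}

\textbf{Notations} -- We write $\nabla_j$ for block $j$ of the gradient, and $\E_k$ for expectation conditional on everything that precedes the samples of iteration $k$. For a run of $K\ge1$ iterations, put
\[
G=\frac1K\sum_{k=1}^K\E\|\nabla F(u_k)\|^2,\qquad
\Delta=F(u_1)-F_{\inf},\qquad
\rho=\sum_{i=1}^m p_i^2 .
\]
We take $u_1$ to be deterministic. For a random start, condition on $u_1$ and replace $\Delta$ by $\E\Delta$. The proofs are in the Appendix.

\textbf{Assumptions} -- The workers sample independently of one another given the past, and the following hold for all $i,j,k$.
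\begin{enumerate}
\item Smoothness: $\|\nabla_jF_i(x)-\nabla_jF_i(y)\|\le L_j\|x_j-y_j\|$ for all $x,y\in\mathbb{R}^d$, where $L_j>0$;
\item Unbiased gradient: $\E_k\,g_k^i=\nabla F_i(x_k^i)$;
\item Bounded variance: $\E_k\|g_{j,k}^i-\nabla_jF_i(x_k^i)\|^2\le\sigma_j^2$.
\end{enumerate}
Let $L_{\max}=\max_jL_j$. Assumption 1 is the condition of \citet{you} that Lee et al.\ adopt and use in their proofs. They impose it on the sample losses, which implies it for the $F_i$. We need only two consequences:
\begin{align}
\|\nabla F_i(y)-\nabla F_i(x)\|^2&\le\sum_jL_j^2\|y_j-x_j\|^2,\label{eq:lip}\\
F(y)&\le F(x)+\langle\nabla F(x),y-x\rangle+\frac12\sum_jL_j\|y_j-x_j\|^2.\label{eq:upper}
\end{align}
The first follows by squaring and summing over blocks, and the second by integrating $\nabla F$ along the segment from $x$ to $y$.

\subsection{Convergence Analysis for IID Data}

\begin{theorem}\label{thm:iid}
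In the IID setting, let Assumptions 1--3 hold and let $L_{\max}^2\eta^2\tau(\tau-1)+\eta L_{\max}\le1$. Then Algorithm 1 satisfies
\[
G\le\frac{2\Delta}{\eta K}+\frac{\eta}{m}\sum_{j=1}^\tau L_j\sigma_j^2+\eta^2(\tau-1)\sum_{j=1}^\tau L_j^2\sigma_j^2 .
\]
\end{theorem}

\textbf{Remark 1.} This is Theorem 1 of \citet{lee}, with the same constants and the same learning rates. The condition on $\eta$ is equivalent to $\eta L_{\max}\le1/\tau$.

\subsection{Convergence Analysis for Non-IID Data}

\textbf{Assumptions} -- We add the dissimilarity condition in its blockwise form, through which the appendix of \citet{lee} defines the constants $\kappa_j$ in their bound.
\begin{enumerate}
\setcounter{enumi}{3}
\item Bounded dissimilarity: $\sum_ip_i\|\nabla_jF_i(x)\|^2\le\beta^2\|\nabla_jF(x)\|^2+\kappa_j^2$ for all $x$ and $j$, where $\beta^2\ge1$.
\end{enumerate}
If each block has its own $\beta_j^2$, take $\beta^2$ to be the largest.

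\begin{theorem}\label{thm:niid}
Let Assumptions 1--4 hold and let
$\eta\le\frac1{L_{\max}}\min\Big\{1,\frac1{\sqrt{2\tau(\tau-1)(2\beta^2+1)}}\Big\}$, where $1/0=\infty$. Then Algorithm 1 satisfies
\[
G\le\frac83\,\frac{\Delta}{\eta K}+\frac43\,\eta\rho\sum_{j=1}^\tau L_j\sigma_j^2
+\frac43\,\eta^2(\tau-1)\sum_{j=1}^\tau L_j^2\sigma_j^2
+\frac85\,\eta^2\tau(\tau-1)\sum_{j=1}^\tau L_j^2\kappa_j^2 .
\]
\end{theorem}

\textbf{Remark 2.} Theorem 2 of \citet{lee} has the coefficients $(4,4,3,6)$ in place of $(\frac83,\frac43,\frac43,\frac85)$, and $\frac12$ in place of $1$ in the minimum. Their appendix restates it for uniform weights with the coefficients $(4,2,3,6)$ and the learning rates above. Theorem~\ref{thm:niid} implies both versions. In particular, for uniform weights and an admissible $\eta=\sqrt{m/K}$, both theorems give $\mathcal{O}(1/\sqrt{mK})+\mathcal{O}(m/K)$, a linear speedup when $K\ge m^3$.

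\textbf{Remark 3.} (scope) Assumption 1 forces $\nabla_jF_i$ to depend on block $j$ alone. Inequalities \eqref{eq:lip} and \eqref{eq:upper} do not: they hold with $L_j=L$ whenever the $\nabla F_i$ are $L$-Lipschitz. Both theorems therefore cover ordinary smooth objectives with interacting blocks. Likewise, the proof needs only that the schedule is deterministic and averages each block at least once in any $\tau$ consecutive iterations. This includes FedAvg.

\subsection{Impact of the Variance Cancellation on the Proof}\label{sec:compare}

The original analysis expands products of averaging matrices, proves two operator-norm lemmas, and estimates four sums over three time ranges each. Treating all intervals between averaging steps alike replaces this by the single estimate \eqref{eq:window}. That saving is a matter of bookkeeping. The mathematical saving is that one cancellation does the work of two different arguments. Each of the following familiar routes stops short of this.

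\textbf{Absorbing the Local Gradients} -- The original IID proof expands $\langle\nabla F(u_k),\nabla F(x_k^i)\rangle$ worker by worker and carries the negative terms $-\|\nabla F(x_k^i)\|^2$ to the end. With different objectives, this expansion leaves the error $\|\nabla F(u_k)-\nabla F_i(x_k^i)\|^2$, which does not vanish even when all models agree.

\textbf{Solving for the Discrepancy} -- The original non-IID proof bounds the discrepancy in terms of itself and divides by $1-2\eta^2L_j^2\tau(\tau-1)$. At the learning rate $\eta L_j=1/\tau$ allowed by Theorem~\ref{thm:iid}, this number is at most zero for every $\tau\ge2$.

\textbf{Iterating a One-Step Bound} -- With IID data, the mean squared discrepancy $D_k$ of block $j$ satisfies $D_{k+1}\le(1+\eta L_j)^2D_k+\eta^2\sigma_j^2$. At $\eta L_j=1/\tau$, iterating this replaces the factor $\tau-1$ in Theorem~\ref{thm:iid} by
\[
\frac1\tau\sum_{t=0}^{\tau-1}\sum_{s=0}^{t-1}\Big(1+\frac1\tau\Big)^{2s}\sim\frac{\exp(2)-3}{4}\,\tau\approx1.097\,\tau .
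\]
The order is right, but the stated bound does not follow.

\section{Related Work}

\textbf{Local SGD} -- Several steps of our proof are standard. Following the averaged model between synchronizations is the method of \citet{stich} and \citet{cooperative}. Lemma~\ref{lem:descent} is the usual descent inequality for SGD with a biased gradient; see \citet{ajalloeian}. Separating accumulated noise from accumulated gradients, as in \eqref{eq:window}, is done by \citet{cooperative}, \citet{errorfeedback}, and \citet{lee}. The variance of the local gradients across workers is used by \citet{yumomentum}, \citet{khaled}, and \citet{luo} to bound the discrepancy.

The closest idea to ours is the IID cancellation of \citet{cooperative}. What we add is to apply the mean--variance identity to the gradient errors. This supplies the term to be cancelled without help from the descent inequality, and it does so for different objectives as well.

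\textbf{Other Short Analyses} -- A uniform bound on the second moment of the stochastic gradients removes the feedback loop and permits a very short proof \citep{yurestart}. Assumptions 1--4 give no such bound, even for $F(x)=\|x\|^2/2$. The analyses of \citet{errorfeedback} and \citet{koloskova} avoid this hypothesis, but use smaller learning rates than Theorem~\ref{thm:iid} and do not give its blockwise constants.

\textbf{Partial Synchronization} -- Layer-wise schedules are also analyzed by \citet{fedlama} and \citet{dreamddp}. \citet{loscar} treat randomly chosen coordinates with delayed communication, for identical objectives and under a second-moment bound. We know of no earlier argument that yields both bounds of \citet{lee} at once.

\section{Conclusion}

The IID and non-IID guarantees for partial model averaging are two cases of inequality \eqref{eq:main} below. Heterogeneity adds one term to that inequality and requires no second analysis. As in the original theorems, the bound is the same for partial and periodic averaging, so it leaves the observed advantage of partial averaging unexplained.

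\appendix
\section{Appendix: Convergence Analysis for IID and Non-IID Data}

\subsection{Preliminaries}

\textbf{Variance Across Workers} -- For a family $z$ of random vectors, let $\V(z)=\sum_ip_i\E\|z^i-\bar z\|^2$. This is a nonnegative quadratic form. It is additive over blocks, and it does not change when the same random vector is added to every $z^i$. Expanding the square and using convexity give, respectively,
\begin{gather}
\E\|\bar z\|^2+\V(z)=\sum_ip_i\E\|z^i\|^2,\label{eq:var}\\
\V\Big(\sum_sz_s\Big)\le\sum_s\frac{\V(z_s)}{\lambda_s}\qquad\text{if }\lambda_s>0\text{ and }\sum_s\lambda_s=1.\label{eq:convex}
\end{gather}

\textbf{Notations} -- Define the local gradient, the noise, the gradient at the averaged model, and the gradient error by
\[
h_k^i=\nabla F_i(x_k^i),\qquad n_k^i=g_k^i-h_k^i,\qquad c_k^i=\nabla F_i(u_k),\qquad e_k^i=h_k^i-c_k^i .
\]
Also put
\[
q_j=\eta^2L_j^2\tau(\tau-1),\qquad H_j=\frac1K\sum_k\V(c_{j,k}).
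\]
Thus $H_j$ measures the heterogeneity of block $j$ along the run. Sums over $k$ run from $1$ to $K$. By \eqref{eq:lip}, Assumption 3, and induction on $k$, all iterates and gradients have finite second moments. Hence all expectations below are finite.

\subsection{Proof of Theorems 1 and 2}

The learning rate condition of either theorem implies $\eta L_{\max}\le1$ and $q_j<1$ for all $j$. Lemmas~\ref{lem:descent} and~\ref{lem:bias} below then give
\begin{equation}\label{eq:main}
G\le\underbrace{\frac{2\Delta}{\eta K}+\eta\rho\sum_jL_j\sigma_j^2+\eta^2(\tau-1)\sum_jL_j^2\sigma_j^2}_{R}+\sum_j\frac{q_j}{1-q_j}H_j .
\end{equation}
For IID data, $H_j=0$ and $\rho=1/m$, so \eqref{eq:main} is Theorem~\ref{thm:iid}.

For Theorem~\ref{thm:niid}, identity \eqref{eq:var} and Assumption 4 give $H_j\le\frac{\beta^2}{K}\sum_k\E\|\nabla_jF(u_k)\|^2+\kappa_j^2$. Since $q_j\le\frac1{4\beta^2+2}\le\frac16$, the ratio $\frac{q_j}{1-q_j}$ is at most $\frac1{4\beta^2}$ and at most $\frac65q_j$. Therefore
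\[
G\le R+\frac14G+\frac65\sum_jq_j\kappa_j^2,
\qquad\text{that is,}\qquad
G\le\frac43R+\frac85\sum_jq_j\kappa_j^2 .
\]
This is Theorem~\ref{thm:niid}. \qed

\subsection{Proof of Lemma 1}

\begin{lemma}[descent]\label{lem:descent}
If Assumptions 1--3 hold and $\eta L_{\max}\le1$, then
\[
G\le\frac{2\Delta}{\eta K}+\eta\rho\sum_jL_j\sigma_j^2+\frac1K\sum_k\E\|\bar e_k\|^2 .
\]
\end{lemma}

\begin{proof}
Both cases of \eqref{eq:update} give $u_{k+1}=u_k-\eta(\bar h_k+\bar n_k)$. The workers' noises are conditionally independent and centered, so $\E_k\bar n_k=0$ and $\E_k\|\bar n_{j,k}\|^2\le\rho\sigma_j^2$. By \eqref{eq:upper},
\begin{align*}
\frac2\eta\big(\E_kF(u_{k+1})-F(u_k)\big)
&\le-2\langle\nabla F(u_k),\bar h_k\rangle+\sum_j\eta L_j\big(\|\bar h_{j,k}\|^2+\rho\sigma_j^2\big)\\
&\le\|\bar e_k\|^2-\|\nabla F(u_k)\|^2+\eta\rho\sum_jL_j\sigma_j^2 ,
\end{align*}
where the second line uses $\eta L_j\le1$ and $\bar e_k=\bar h_k-\nabla F(u_k)$. Take expectations, average over $k$, and use $F(u_{K+1})\ge F_{\inf}$.
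\end{proof}

\subsection{Proof of Lemma 2}

\begin{lemma}[mean gradient error]\label{lem:bias}
If Assumptions 1--3 hold and $q_j<1$ for all $j$, then
\[
\frac1K\sum_k\E\|\bar e_k\|^2\le\eta^2(\tau-1)\sum_jL_j^2\sigma_j^2+\sum_j\frac{q_j}{1-q_j}H_j .
\]
\end{lemma}

\begin{proof}
Fix $j$ and cut $\{1,\dots,K\}$ after each iteration that averages block $j$. Every piece $I=\{a,\dots,a+\ell-1\}$ has length $\ell\le\tau$, and the workers agree on block $j$ at time $a$. Hence
\[
x_{j,a+t}^i=u_{j,a}-\eta\sum_{s=a}^{a+t-1}n_{j,s}^i-\eta\sum_{s=a}^{a+t-1}h_{j,s}^i\qquad(0\le t<\ell).
\]
Noises from different iterations are orthogonal by Assumption 2, so \eqref{eq:var} and Assumption 3 give $\V(\sum_sn_{j,s})\le t\sigma_j^2$. Using \eqref{eq:convex} with equal weights, first on the two sums and then within the second,
\begin{equation}\label{eq:window}
\V(x_{j,a+t})\le2t\,\eta^2\Big(\sigma_j^2+\sum_{s\in I}\V(h_{j,s})\Big).
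\end{equation}
We sum this over $t$ and over the pieces, noting that $\sum_{t<\ell}2t\le\ell(\tau-1)\le\tau(\tau-1)$ and that the lengths $\ell$ add up to $K$. This gives the second line of
\begin{align*}
\sum_k\E\|\bar e_k\|^2+\sum_k\V(e_k)
&=\sum_{k,i}p_i\E\|e_k^i\|^2\le\sum_{j,k}L_j^2\,\V(x_{j,k})\\
&\le K\eta^2(\tau-1)\sum_jL_j^2\sigma_j^2+\sum_{j,k}q_j\V(h_{j,k})\\
&\le K\eta^2(\tau-1)\sum_jL_j^2\sigma_j^2+\sum_k\V(e_k)+K\sum_j\frac{q_j}{1-q_j}H_j .
\end{align*}
The first line is \eqref{eq:var} followed by \eqref{eq:lip}. The third is \eqref{eq:convex} for $h_{j,k}=e_{j,k}+c_{j,k}$ with weights $q_j$ and $1-q_j$, and is trivial if $q_j=0$. Cancel $\sum_k\V(e_k)$ and divide by $K$.
\end{proof}

\section{Additional Remarks on the Assumptions}

The proof does not use the following two remarks.

\textbf{Global Dissimilarity} -- Suppose that Assumption 4 is replaced by the version in the main text of \citet{lee}, namely $\sum_ip_i\|\nabla F_i(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\kappa^2$. Then $\sum_jH_j\le\beta^2G+\kappa^2$. Bounding each $q_j$ in \eqref{eq:main} by the largest one gives Theorem~\ref{thm:niid} with $L_{\max}^2\kappa^2$ in place of $\sum_jL_j^2\kappa_j^2$.

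\textbf{Meaning of Blockwise Smoothness} -- Both theorems, including their original versions, would be false if Assumption 1 were required only for points that differ in block $j$ alone. Take scalar blocks, $S(x)=\sum_jx_j$, and IID sample losses $\frac12S(x)^2+\varepsilon S(x)$ with a fair sign $\varepsilon$. The weaker condition holds with $L_j=1$, and $\sigma_j=\beta=1$, $\kappa_j=0$. Let $u_1=0$ and $\eta=1/(3\tau)$, which is admissible in both theorems. Then $S(u_{k+1})=\frac23S(u_k)-\frac13\bar\varepsilon_k$, so
\[
\E\|\nabla F(u_k)\|^2=\tau\,\E\big[S(u_k)^2\big]\ge\frac{\tau}{9m}\qquad(k\ge2).
\]
For $K\ge2$ and $\tau\ge36m$ this gives $G\ge2$, while each of the bounds is at most $\frac4{3m}+\frac13<2$.

\end{document}
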